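# The Optimal Rate of Continuous-Time Accelerated Distributed Optimization over Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how fast inertial agents on a connected undirected graph can minimize a sum of local costs. The curvature of the $i$th cost lies between $\mu_i$ and $M_i$, and only the mean $\mu$ of the $\mu_i$ must be positive. Time is normalized so that the gradient enters the acceleration with unit gain. A constant-gain algorithm is given that converges exponentially, at an explicit rate, for every coupling gain $\kappa>0$. As $\kappa$ and the $M_i$ grow in proportion, its rate tends to

$$\rho^*=\sqrt{\mu\min\Big\{\frac12,\frac{\vartheta}{1+\vartheta}\Big\}},\qquad \vartheta=\kappa\,\lambda_2\big(\mathrm{diag}(M_i)^{-1}\mathbf L\big),$$

where $\mathbf L$ is the Laplacian. In this limit, $\rho^*$ is proved to be the best dimension-free rate on every graph, including the constant. The optimality holds among inertial flows with the same position coupling and a possibly nonlinear, time-varying compensator whose coordinatewise bandwidth is $o(\sqrt{\max_iM_i})$.

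**Keywords:** acceleration, consensus, continuous-time, distributed optimization, lower bound

## 1. INTRODUCTION

Estimation, learning and resource allocation over networks often require agents to minimize a sum of private costs. For smooth strongly convex costs in discrete time, the optimal complexity is known up to constant factors, see Scaman et al. (2017) and Kovalev et al. (2020). Exact rates of two gradient tracking methods are given by Tian et al. (2026). In continuous time, the standard algorithms are the first-order flows of Gharesifard and Cortés (2014) and Kia et al. (2015). Li and Nagahara (2024) prove exponential convergence of such a flow when only the sum is strongly convex.

Fitri and Kim (2020) add inertia to this scheme. For strongly convex local costs and a large coupling gain, their theorem states an exponential rate proportional to a parameter $\eta$. However, that parameter multiplies the whole vector field, so it only changes the unit of time. Rates become comparable once this unit is fixed, either through the gradient gain, as in Muehlebach and Jordan (2020), or through the spectral radius, as in Ushiyama et al. (2025). We use unit gradient gain, and all rates refer to the distance to the minimizer.

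In this normalization, the continuous-time model of the centralized triple momentum method has rate $\sqrt{\mu/2}$, see Van Scoy et al. (2018), Kim and Yang (2023) and Ushiyama (2025). Less is known under a consensus constraint. The flow closest to ours is the accelerated primal-dual flow of Luo (2021), which guarantees the rate $\sqrt\mu/2$ with an exponentially growing dual gain. Zhang et al. (2026) also use an increasing dual scale. The constant-coefficient flow of Wang and Peypouquet (2026) requires strong concavity in the dual variable, which a consensus constraint does not provide. The constant-gain distributed Nesterov flow of Ren et al. (2026) converges in general only to a neighborhood of the solution. To our knowledge, the best rate available at a given coupling gain has not been determined.

This paper makes three contributions.

1. We give a flow with the same three states and the same single exchanged vector as that of Fitri and Kim. It converges exponentially for every $\kappa>0$, and some local costs may be nonconvex. For common constants $\mu,M$, its rate is at least
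$$\sqrt{\mu\min\Big\{\frac12,\frac{\kappa\lambda_2}{\kappa\lambda_2+M+\mu}\Big\}}.$$
Thus the centralized rate is reached at the constant gain $\kappa=(M+\mu)/\lambda_2$ (Theorem 2).
2. We prove a matching bound on every graph, in the limit of large $M_i$ and for the class of flows in Section 3.3 (Theorem 4 and Corollary 5).
3. For common constants and a fixed graph, the ratio of rate to spectral radius is at least of order $(\mu/M)^{1/2}$ for our flow. For every tuning of the flow of Fitri and Kim it is $O((\mu/M)^{2/3})$ (Proposition 6).

## 2. NOTATION AND PRELIMINARIES

The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\otimes$ is the Kronecker product. An $N\times N$ matrix $\mathbf A$ acts on stacked vectors in $\mathbb R^{Nd}$ as $\mathbf A\otimes\mathbf I_d$. Its pseudoinverse is $\mathbf A^\dagger$.

Let $\varphi$ be convex with a $\Delta$-Lipschitz gradient, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. By Theorem 2.1.5 of Nesterov (2004), the gradient $g=\nabla\varphi(y)$ satisfies

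$$g^\top y\ge\varphi(y)+\frac{\|g\|^2}{2\Delta},\qquad g^\top y\ge\frac{\|g\|^2}{\Delta}.\tag{1}$$

The graph has $N\ge2$ nodes and symmetric weights $a_{ij}\ge0$, and it is connected. Its Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For a positive diagonal matrix $\mathbf W$, the second smallest eigenvalue $\lambda_2(\mathbf W^{-1}\mathbf L)$ is the minimum of $y^\top\mathbf Ly/y^\top\mathbf Wy$ over $y\neq0$ with $\mathbf 1^\top\mathbf Wy=0$. Consequently,

$$\mathbf v^\top\mathbf L^\dagger\mathbf v\le\frac{\mathbf v^\top\mathbf W^{-1}\mathbf v}{\lambda_2(\mathbf W^{-1}\mathbf L)}\qquad\text{if }\sum_i\mathbf v_i=0.\tag{2}$$

To see this, solve $\mathbf Ly=\mathbf v$ with $\mathbf 1^\top\mathbf Wy=0$, and use $\mathbf v^\top\mathbf L^\dagger\mathbf v=y^\top\mathbf Ly=y^\top\mathbf v\le\|\mathbf W^{1/2}y\|\,\|\mathbf W^{-1/2}\mathbf v\|$.

## 3. PROBLEM STATEMENT AND PROPOSED ALGORITHM

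### 3.1 Problem Formulation

The agents must solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^Nf_i(x).\tag{3}$$

**Assumption 1.** Each $f_i$ is continuously differentiable. There are real numbers $\mu_i<M_i$ such that $f_i-\frac{\mu_i}2\|\cdot\|^2$ and $\frac{M_i}2\|\cdot\|^2-f_i$ are convex, and $\mu:=\frac1N\sum_i\mu_i>0$. The graph is undirected and connected.

Problem (3) then has a unique solution $x^\star$. We write $\mathbf x^*=\mathbf 1\otimes x^\star$ and $\Delta_i=M_i-\mu_i$. The vector $\mathbf h=\nabla f(\mathbf x)$ stacks the gradients $\nabla f_i(\mathbf x_i)$.

### 3.2 Proposed Distributed Algorithm

For positive constants $\eta,\kappa,\sigma_i$, agent $i$ runs

$$
\begin{aligned}
\dot{\mathbf x}_i&=\eta(\mathbf z_i-\mathbf x_i),\\
\dot{\mathbf z}_i&=-\frac1\eta\big(\nabla f_i(\mathbf x_i)-\mu_i\mathbf x_i+\mu\mathbf z_i+\mathbf v_i\big)-\sigma_i\kappa\sum_ja_{ij}(\mathbf z_i-\mathbf z_j),\\
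\dot{\mathbf v}_i&=\eta\kappa\sum_ja_{ij}(\mathbf z_i-\mathbf z_j).
\end{aligned}\tag{4}
$$

Only $\mathbf z_i$ is transmitted. The gradient enters $\ddot{\mathbf x}_i$ with gain one for every $\eta$, so here $\eta$ does not rescale time. The vector field is globally Lipschitz, and solutions exist for all $t\geq0$.

The structure of (4) follows Fitri and Kim (2020) and Luo (2021). Redistributing curvature so that only the mean of the $\mu_i$ matters is an idea of Scaman et al. (2017).

### 3.3 The Class of Competing Algorithms

For the optimality statement, fix the graph, the $\mu_i$, and positive numbers $m_i,\kappa_0$. Let $M$ be a large parameter and put

$$M_i=m_iM,\qquad\kappa=\kappa_0M,\qquad\vartheta=\kappa_0\lambda_2\big(\mathrm{diag}(m_i)^{-1}\mathbf L\big).\tag{5}$$

Fix also a symmetric $N\times N$ matrix $\mathbf B\succeq0$ with $\mathbf B\mathbf 1=0$. It describes an optional velocity coupling and may be zero. For a stacked vector $\mathbf x$, let $\mathbf x^j\in\mathbb R^N$ collect the $j$th coordinates of all agents.

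**Definition.** A $C^1$ trajectory with locally absolutely continuous derivative and $\mathbf x(0)=\dot{\mathbf x}(0)=0$ is *$\Gamma$-admissible* if, for almost every $t$ and every coordinate $j$,

$$\ddot{\mathbf x}=-\mathbf h-\kappa\mathbf L\mathbf x-\sqrt M\,\mathbf B\dot{\mathbf x}+\mathbf u,\tag{6a}$$

$$\|\mathbf u^j(t)\|\le\Gamma\int_0^te^{\Gamma(t-t')}\big(\|\mathbf h^j\|+M\|\mathbf x^j\|+\sqrt M\|\dot{\mathbf x}^j\|\big)\,dt'.\tag{6b}$$

We call $\Gamma$ the bandwidth of the compensator $\mathbf u$. Some restriction on $\mathbf u$ is necessary, since otherwise it could supply the gains of any time rescaling. Condition (6b) holds for every filter

$$\mathbf u=\mathbf C\xi,\qquad\dot\xi=\mathbf A\xi+\mathbf E_1\mathbf h+M\mathbf E_2\mathbf x+\sqrt M\mathbf E_3\dot{\mathbf x},\qquad\xi(0)=0,\tag{7}$$

that acts separately on each coordinate and has $\sup\|\mathbf A\|\le\Gamma$ and $\sup\|\mathbf C\|\cdot\sup\|\mathbf E_l\|\le\Gamma$. The order of the filter is arbitrary. Its matrices may depend on time and on the whole trajectory, and they need not respect the graph.

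The size of an instance is $R=\|x^\star\|+\|\nabla f(\mathbf x^*)\|$. An algorithm started at zero has *dimension-free rate* $\rho$ if $\|\mathbf x(t)-\mathbf x^*\|\le CRe^{-\rho t}$ for all $t\geq 0$, all $d$, and all costs satisfying Assumption 1. The constant $C$ may depend on the graph and on all parameters, including $M$.

## 4. MAIN RESULT

We first identify the equilibrium of (4), then bound its rate, and finally prove that the rate is optimal.

**Lemma 1.** Under Assumption 1, the subspace $\sum_i\mathbf v_i=0$ is invariant under (4). It contains exactly one equilibrium, namely $\mathbf x=\mathbf z=\mathbf x^*$ with $\mathbf v_i^*=-\nabla f_i(x^\star)+(\mu_i-\mu)x^\star$.

**Proof.** Invariance follows from $\mathbf 1^\top\mathbf L=0$. At an equilibrium, the first and third equations give $\mathbf x=\mathbf z=\mathbf 1\otimes y$ for some $y$. The second gives $\mathbf v_i=-\nabla f_i(y)+(\mu_i-\mu)y$. These vectors sum to zero if and only if $y=x^\star$. ∎

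**Theorem 2.** Let Assumption 1 hold and let $\kappa>0$ be arbitrary. Choose the parameters in either of the following ways.

(a) Take $\delta\in(0,1)$, $W_i=\Delta_i+\mu/\delta$ and $\vartheta_\delta=\kappa\lambda_2(\mathrm{diag}(W_i)^{-1}\mathbf L)$. Set

$$r=\min\Big\{\frac12,\frac{\vartheta_\delta}{1+\vartheta_\delta}\Big\},\quad\rho=\sqrt{(1-\delta)\mu r},\quad\eta=\frac\rho r,\quad\sigma_i=\frac{2(\eta-\rho)}{W_i}.$$

(b) Take $\Delta=\max_i\Delta_i$ and $k=\kappa\lambda_2$. Set

$$r=\min\Big\{\frac12,\frac k{k+\Delta+2\mu}\Big\},\quad\rho=\sqrt{\mu r},\quad\eta=\frac\rho r,\quad\sigma_i=\sigma=\frac{2\rho}k.$$

Then every solution of (4) with $\sum_i\mathbf v_i(0)=0$ satisfies

$$\|\mathbf x(t)-\mathbf x^*\|\le Ce^{-\rho t}\big(\|\mathbf x(0)-\mathbf x^*\|+\|\mathbf z(0)-\mathbf x^*\|+\|\mathbf v(0)-\mathbf v^*\|\big),$$

where $C$ depends only on the graph, the constants $\mu_i,M_i$ and the parameters.

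**Proof.** Tildes denote deviations from the equilibrium. Let $\mathbf K=\kappa\mathbf L$, $\boldsymbol\Sigma=\mathrm{diag}(\sigma_i)$ and $\beta=\mu/\eta$. Define

$$\varphi_i(y)=f_i(x^\star+y)-f_i(x^\star)-\nabla f_i(x^\star)^\top y-\frac{\mu_i}2\|y\|^2,\qquad\mathbf g_i=\nabla\varphi_i(\tilde{\mathbf x}_i).$$

Each $\varphi_i$ is nonnegative and satisfies (1) with constant $\Delta_i$. In the derivative of $\mathbf w=\eta\tilde{\mathbf z}+\boldsymbol\Sigma\tilde{\mathbf v}$ the Laplacian terms cancel, so

$$\dot{\mathbf w}=-\mathbf g-\mu\tilde{\mathbf z}-\tilde{\mathbf v}=-\mathbf g-\beta\mathbf w+(\beta\boldsymbol\Sigma-\mathbf I)\tilde{\mathbf v}.$$

For a constant $c>0$ chosen below, take the Lyapunov function

$$V=\sum_i\varphi_i(\tilde{\mathbf x}_i)+\frac12\|\mathbf w\|^2+\frac c2\tilde{\mathbf v}^\top\mathbf K^\dagger\tilde{\mathbf v}.$$

The first term has derivative $\mathbf g^\top(\mathbf w-\boldsymbol\Sigma\tilde{\mathbf v}-\eta\tilde{\mathbf x})$. Since $\sum_i\tilde{\mathbf v}_i=0$, the third has derivative $c\tilde{\mathbf v}^\top(\mathbf w-\boldsymbol\Sigma\tilde{\mathbf v})$. Hence

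$$\dot V=-\eta\mathbf g^\top\tilde{\mathbf x}-\mathbf g^\top\boldsymbol\Sigma\tilde{\mathbf v}-\beta\|\mathbf w\|^2-c\tilde{\mathbf v}^\top\boldsymbol\Sigma\tilde{\mathbf v}+\mathbf w^\top\big(\beta\boldsymbol\Sigma-(1-c)\mathbf I\big)\tilde{\mathbf v}.$$

We have $\eta\ge2\rho$. Adding the two inequalities (1) with weights $2\rho$ and $\eta-2\rho$ gives

$$2\rho\varphi_i-\eta\mathbf g_i^\top\tilde{\mathbf x}_i-\sigma_i\mathbf g_i^\top\tilde{\mathbf v}_i\le-\frac{\eta-\rho}{\Delta_i}\|\mathbf g_i\|^2-\sigma_i\mathbf g_i^\top\tilde{\mathbf v}_i\le\frac{\sigma_i^2\Delta_i}{4(\eta-\rho)}\|\tilde{\mathbf v}_i\|^2.$$

Therefore

$$
\begin{aligned}
\dot V+2\rho V\le{}&\sum_i\Big(\frac{\sigma_i^2\Delta_i}{4(\eta-\rho)}-c\sigma_i\Big)\|\tilde{\mathbf v}_i\|^2+c\rho\,\tilde{\mathbf v}^\top\mathbf K^\dagger\tilde{\mathbf v}\\
&-(\beta-\rho)\|\mathbf w\|^2+\mathbf w^\top\big(\beta\boldsymbol\Sigma-(1-c)\mathbf I\big)\tilde{\mathbf v}.
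\end{aligned}\tag{8}
$$

*Case (a).* Take $c=1$. Here $\beta-\rho=\delta\beta$, so the second line of (8) is at most $\sum_i\beta\sigma_i^2\|\tilde{\mathbf v}_i\|^2/(4\delta)$. Since $\beta\le\mu/(\eta-\rho)$, the resulting coefficient of $\|\tilde{\mathbf v}_i\|^2$ is at most

$$\frac{\sigma_i^2W_i}{4(\eta-\rho)}-\sigma_i=-\frac{\eta-\rho}{W_i}.$$

By (2),

$$\dot V+2\rho V\le\Big(\frac\rho{\vartheta_\delta}-(\eta-\rho)\Big)\sum_i\frac{\|\tilde{\mathbf v}_i\|^2}{W_i}.$$

This is nonpositive because $\rho/(\eta-\rho)=r/(1-r)\le\vartheta_\delta$.

*Case (b).* Take $c=1-\sigma\rho=1-2\mu r/k>0$. Here $\beta=\rho$, and the second line of (8) vanishes. Also $\rho\,\tilde{\mathbf v}^\top\mathbf K^\dagger\tilde{\mathbf v}\le\frac\sigma2\|\tilde{\mathbf v}\|^2$. The first line is thus nonpositive if $\sigma\Delta\le2c(\eta-\rho)$, which is equivalent to $r\Delta\le(k-2\mu r)(1-r)$. The last inequality follows from $r(k+\Delta+2\mu)\le k$.

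In both cases $V(t)\le V(0)e^{-2\rho t}$. It follows that

$$\eta\|\tilde{\mathbf z}\|=\|\mathbf w-\boldsymbol\Sigma\tilde{\mathbf v}\|\le Ze^{-\rho t},\qquad Z=\Big(1+\max_i\sigma_i\sqrt{\kappa\lambda_N/c}\Big)\sqrt{2V(0)}.$$

Integrating $\dot{\tilde{\mathbf x}}=-\eta\tilde{\mathbf x}+\eta\tilde{\mathbf z}$ yields $\|\tilde{\mathbf x}(t)\|\le\big(\|\tilde{\mathbf x}(0)\|+Z/(\eta-\rho)\big)e^{-\rho t}$. Finally, $\varphi_i(y)\le\Delta_i\|y\|^2/2$ bounds $V(0)$ as required. ∎

**Remark 3.** The proof remains valid if $\vartheta_\delta$ or $k$ is replaced by any positive lower bound. The agents therefore do not need the exact spectrum of the graph.

For the converse, let $\rho^*=\sqrt{\mu\min\{1/2,\vartheta/(1+\vartheta)\}}$ with $\vartheta$ as in (5).

**Theorem 4.** Fix the data of Section 3.3 and let $\rho'>\rho^*$. There exist $\gamma>0$ and $M_0$ such that, for each $M\ge M_0$, some $c_M>0$ has the following property. For every $T\ge0$ there are a dimension $d$ and costs satisfying Assumption 1, with $R>0$, for which every $\Gamma$-admissible trajectory with $\Gamma\le\gamma\sqrt M$ obeys

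$$\|\mathbf x_i(T)-x^\star\|\ge c_MRe^{-\rho'T},\qquad i=1,\dots,N.$$

**Proof.** Use the time $s=\sqrt M\,t$, denote derivatives in $s$ by primes, and let $\mathbf K_0=\kappa_0\mathbf L$. Then (6) gives

$$\mathbf x''+\mathbf B\mathbf x'+\mathbf K_0\mathbf x=\frac{\mathbf u-\mathbf h}M,\tag{9a}$$

$$\frac{\|\mathbf u^j(s)\|}M\le\gamma\int_0^se^{\gamma(s-\hat s)}\Big(\frac{\|\mathbf h^j\|}M+\|\mathbf x^j\|+\|(\mathbf x^j)'\|\Big)d\hat s.\tag{9b}$$

We always take $\gamma\le1$ and $M\ge\max\{1,|\mu_1|,\dots,|\mu_N|\}$. At least one of the two cases below applies. Notation introduced within a case is local to it.

**Case I: $\rho'>\sqrt{\mu\vartheta/(1+\vartheta)}$.**

The sum of the costs will contain the tridiagonal quadratic of Nesterov (2004). We split it so that the forces in each link must pass through the coupling between agents. This slows the waves that carry information along the chain, while the minimizer is unaffected by the coupling.

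*Step 1: the costs.* Choose $q\in\mathbb R^N$ with

$$\mathbf K_0q=\vartheta\,\mathrm{diag}(m_i)q,\qquad\sum_im_iq_i=0,\qquad\sum_im_iq_i^2=N.$$

Choose $\tau,\alpha,\nu\in(0,1)$ such that

$$\sqrt{\frac{\mu\vartheta}{\vartheta+\tau}}\cdot\frac{(1+\nu)\sinh\alpha}{(1-\nu)\alpha}<\rho'.\tag{10}$$

Put $P=\tau\,\mathrm{diag}(m_i)$ and $Q=\mathrm{diag}(q_i)$. Every ordered eigenvalue of $\mathbf K_0+P$ is strictly increasing in $\tau$. By avoiding finitely many values of $\tau$, we may assume that $\mathbf K_0+P$ and $\mathbf K_0$ have no common eigenvalue.

Let $d=2n$ and $x=(a,b)\in\mathbb R^n\times\mathbb R^n$. Define $(Da)_j=a_j-a_{j+1}$, with $a_{n+1}=0$. For a small $\varepsilon\in(0,1)$, set

$$f_i(a,b)=\frac{M\tau m_i}2\|b+\varepsilon q_iDa\|^2+\frac{\mu_i}2\|x\|^2-Fa_1.$$

The Hessian has eigenvalues between $\mu_i$ and $M\tau m_i(1+4\varepsilon^2q_i^2)+\mu_i$. Thus Assumption 1 holds for small $\varepsilon$ and large $M$, uniformly in $n$.

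The cross terms cancel in the sum of the costs. Hence $x^\star=(a^\star,0)$, where $(M\tau\varepsilon^2D^\top D+\mu I)a^\star=(F,0,\dots,0)^\top$. Define $\xi>0$ by $2\sinh(\xi/2)=\varepsilon^{-1}\sqrt{\mu/(M\tau)}$. The solution is

$$a_j^\star=e^{-\xi j}-e^{-\xi(2n+2-j)},$$

provided that we take $F=M\tau\varepsilon^2(a_1^\star-a_2^\star)+\mu a_1^\star$. Then $|F|\le2M$, and for fixed $M$ and $\varepsilon$ the size $R$ is bounded uniformly in $n$.

*Step 2: separating slow and fast motion.* Let $Y$ stack all the $a$-variables and then all the $b$-variables. Equation (9a) becomes

$$Y''+\mathcal BY'+(S_0+\varepsilon S_1+\varepsilon^2S_2)Y=\mathbf e,$$

where $\mathcal B=\mathrm{diag}(\mathbf B,\mathbf B)\otimes I_n$, $S_0=\mathrm{diag}(\mathbf K_0,\mathbf K_0+P)\otimes I_n$, and

$$S_1=\begin{bmatrix}0&PQ\otimes D^\top\\PQ\otimes D&0\end{bmatrix},\qquad S_2=\begin{bmatrix}PQ^2\otimes D^\top D&0\\0&0\end{bmatrix}.$$

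The vector $M\mathbf e$ is the sum of $\mathbf u$, the terms $-\mu_i\mathbf x_i$, and the source $F$ on the coordinates $a_1$.

We remove $S_1$ by a transformation of the type used by Schrieffer and Wolff (1966). Since the two spectra are disjoint, the Sylvester equation $(\mathbf K_0+P)X-X\mathbf K_0=-PQ$ has a solution $X$. The matrix

$$J=\begin{bmatrix}0&-X^\top\otimes D^\top\\X\otimes D&0\end{bmatrix}$$

then satisfies $S_0J-JS_0=-S_1$.

In the rest of Steps 2–4, inner products and norms carry the weight $e^{2\alpha j}$ at site $j$, following Combes and Thomas (1973). Matrices that do not act on the site index commute with this weight. Both $D$ and $D^\top$ have norm at most $4$. The shift $I-D$ has norm at most $e^{-\alpha}$, so

$$\|a\|\le(1-e^{-\alpha})^{-1}\|Da\|.\tag{11}$$

In Steps 2 and 3, the constants $C$ and $O(\cdot)$ are independent of $\varepsilon,M,\gamma,n$. For small $\varepsilon$, the vector $U=(I+\varepsilon J)^{-1}Y$ satisfies

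$$U''+\big(\mathcal B+\varepsilon(\mathcal BJ-J\mathcal B)+O(\varepsilon^2)\big)U'+\big(S_0+\varepsilon^2S_3+O(\varepsilon^3)\big)U=O(\|\mathbf e\|),\tag{12}$$

with $S_3=S_2+S_1J$.

Let $\Pi$ be the orthogonal projection onto $\ker S_0$. Write $\Pi U=(N^{-1/2}\mathbf 1\otimes\bar a,0)$ and $U_1=(I-\Pi)U$. The upper left block of $S_3$ is $(PQ^2+PQX)\otimes D^\top D$. Applying the Sylvester equation to $\mathbf 1$ gives $X\mathbf 1=-\tau q/(\vartheta+\tau)$. Thus $\Pi S_3\Pi$ acts on $\bar a$ as $c_s^2D^\top D$, where

$$c_s^2=\frac1N\mathbf 1^\top(PQ^2+PQX)\mathbf 1=\frac{\tau\vartheta}{\vartheta+\tau}.$$

*Step 3: a weighted energy.* Define $E\geq0$ by

$$E^2=\|\bar a'\|^2+\varepsilon^2c_s^2\|D\bar a\|^2+\sqrt\varepsilon\big(\|U_1'\|^2+\langle U_1,S_0U_1\rangle\big),$$

and let $\Omega=\Pi+\sqrt\varepsilon(I-\Pi)$. By (11) and the positivity of $S_0$ on its range,

$$\|\bar a\|\le CE/\varepsilon,\qquad\|U_1\|+\|U'\|\le C\varepsilon^{-1/4}E,\qquad\|\Omega U'\|\le E.$$

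Insert (12) into the identity

$$\tfrac12(E^2)'=\langle\Omega U',U''\rangle+\varepsilon^2c_s^2\langle D\bar a,D\bar a'\rangle+\sqrt\varepsilon\langle U_1',S_0U_1\rangle.$$

The terms containing $S_0$ cancel. With $y=\varepsilon c_sD\bar a$, the leading slow terms are

$$\varepsilon c_s\big(\langle y,D\bar a'\rangle-\langle\bar a',D^\top y\rangle\big)=\varepsilon c_s\sum_{j<n}\big(e^{2\alpha(j+1)}-e^{2\alpha j}\big)y_j\bar a'_{j+1}\le\varepsilon c_s(\sinh\alpha)E^2.$$

The other terms from $\varepsilon^2S_3+O(\varepsilon^3)$ are at most

$$C\big(\varepsilon^3\|\bar a'\|\|\bar a\|+\varepsilon^2\|\bar a'\|\|U_1\|+\varepsilon^{5/2}\|U_1'\|\|U\|\big)\le C\varepsilon^{5/4}E^2.$$

Since $\Omega\mathcal B=\mathcal B\Omega=\sqrt\varepsilon\,\mathcal B$, the damping terms are at most

$$-\sqrt\varepsilon\|\mathcal B^{1/2}U'\|^2+C\varepsilon E\|\mathcal B^{1/2}U'\|+C\varepsilon^{7/4}E^2\le C\varepsilon^{3/2}E^2.$$

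The forcing contributes at most $CE\|\mathbf e\|$. Now fix $\varepsilon$ so small that the total coefficient of $E^2$ is at most $\lambda_0=(1+\nu/2)\varepsilon c_s\sinh\alpha$. Since $E(0)=0$,

$$E(s)\le C\int_0^se^{\lambda_0(s-\hat s)}\|\mathbf e(\hat s)\|\,d\hat s.\tag{13}$$

*Step 4: the compensator.* Constants may now depend on $\varepsilon$, but not on $M,\gamma,n,s$. We have $\|Y\|+\|Y'\|\le CE$ and $\|\mathbf h\|/M\le C(1+E)$. Minkowski's inequality and (9b) give

$$\|\mathbf e(s)\|\le C\Big(1+\frac{E(s)}M+\gamma\int_0^se^{\gamma(s-\hat s)}(1+E(\hat s))\,d\hat s\Big).$$

Let $\lambda=(1+\nu)\varepsilon c_s\sinh\alpha$ and $A(s)=\max_{\hat s\le s}e^{-\lambda\hat s}E(\hat s)$. For $\gamma\le\lambda/2$, it follows that

$$\|\mathbf e(s)\|\le Ce^{\lambda s}\big(1+(\gamma+1/M)A(s)\big).$$

Because $\lambda>\lambda_0$, inequality (13) yields $A\le C(1+(\gamma+1/M)A)$. Hence $A$ is uniformly bounded when $\gamma$ is small and $M$ is large. The coordinate $a_n$ of every agent at time $t=T$ therefore satisfies

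$$|a_{i,n}|\le C\exp(\lambda\sqrt M\,T-\alpha n).\tag{14}$$

*Step 5: the dimension.* Take $M$ so large that $\xi\le\nu\alpha$. Recall that $a_n^\star=(1-e^{-2\xi})e^{-\xi n}$. Let $n$ be the least positive integer for which the right side of (14) is at most $a_n^\star/2$. Then

$$n\le\frac{\lambda\sqrt M\,T}{(1-\nu)\alpha}+C_M,$$

with $C_M$ independent of $T$, and every agent has error at least $a_n^\star/2$. Since $\xi\le\varepsilon^{-1}\sqrt{\mu/(M\tau)}$, condition (10) gives $\xi n\le\rho'T+\xi C_M$. As $R$ is bounded uniformly in $n$, Case I follows.

**Case II: $\rho'>\sqrt{\mu/2}$.**

We use a smoothed maximum of affine functions that reveals one coordinate at a time, in the spirit of the discrete-time bounds of Guzmán and Nemirovski (2015) and Drori and Taylor (2022). Here inertia limits how soon the next coordinate can be revealed.

*Step 1: the costs.* Choose $\nu\in(0,1)$ with $\sqrt{\mu/2}<(1-\nu)\rho'$. Put $m_0=\frac12\min_im_i$. Fix $\Lambda$ so large that $s_*=(1-\nu)\sqrt2\Lambda$ satisfies

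$$\frac{s_*^2}2+s_*\sqrt{\frac N{\kappa_0\lambda_2}}+1\le\Lambda^2-\frac1{m_0}.\tag{15}$$

Let $S=m_0M$, $\varepsilon=\Lambda\sqrt{\mu/M}$ and $\zeta=1-\varepsilon$, where $M$ is large enough that $\zeta>0$. Define

$$b_j=\varepsilon\Big(\frac1\mu+\frac1S\Big)\zeta^{2j},\qquad y_j(x)=b_j-\zeta^jx_j\ \ (1\le j\le d),\qquad y_{d+1}=0,$$

$$\ell_k=y_k+\varepsilon\sum_{j<k}y_j\ \ (1\le k\le d+1),\qquad\psi(x)=\min_p\Big\{\max_k\ell_k(p)+\frac S2\|x-p\|^2\Big\}.$$

The Moreau envelope $\psi$ is convex and has an $S$-Lipschitz gradient. Thus $f_i=\psi+\frac{\mu_i}2\|\cdot\|^2$ satisfies Assumption 1 for large $M$.

The minimizing point $p(x)$ is continuous in $x$. The gradient $\nabla\psi(x)=S(x-p(x))$ is a convex combination of the gradients of the $\ell_k$ active at $p(x)$. Hence

$$\partial_j\psi=-\zeta^j\omega_j,\qquad p_j=x_j+\zeta^j\omega_j/S,\qquad\omega_j(x)\in[0,1],$$

and $\omega_j=0$ if no $\ell_k$ with $k\ge j$ is active.

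The minimizer is $x_j^\star=\varepsilon\zeta^j/\mu$. Indeed, all $y_j$ vanish at the point $p_j=x_j^\star+\varepsilon\zeta^j/S$, and $S(x^\star-p)=\nabla\ell_{d+1}=-\mu x^\star$. In particular, $R$ is bounded uniformly in $d$.

*Step 2: a threshold.* Suppose that

$$x_l=0\ \text{ for all }l>j,\qquad x_j\le\frac{\zeta^j}M\Big(\Lambda^2-\frac1{m_0}\Big).\tag{16}$$

At $p=p(x)$ we then have $\zeta^jp_j\le\zeta^{2j}\varepsilon^2/\mu<\varepsilon b_j$, so $\zeta y_j(p)>b_{j+1}$. For $l>j$ we have $y_l(p)\le b_l$ and $\varepsilon b_l+b_{l+1}\le b_l$. For every $k>j$, it follows that

$$\ell_k(p)-\ell_j(p)=-\zeta y_j+\varepsilon\sum_{j<l<k}y_l+y_k\le-\zeta y_j+b_{j+1}<0.$$

By continuity, all $\omega_k$ with $k>j$ vanish in a neighborhood of $x$.

*Step 3: the time to cross it.* Let $s_j\in[0,\infty]$ be the infimum of the times $s$ at which $\omega_k(\mathbf x_i)\ne0$ for some agent $i$ and some $k\ge j$. These times are nondecreasing in $j$. By (9) and Gronwall's inequality, $\mathbf x^k$ and its derivative vanish up to time $s_j$ for all $k\ge j$. If $j<d$ and $s_{j+1}$ is finite, Step 2 shows that some agent violates the second condition of (16) at time $s_{j+1}$.

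For finite $s_j$, set $X(s)=M\zeta^{-j}\mathbf x^j(s_j+s)$. This function starts from rest and satisfies

$$X''+\mathbf BX'+\mathbf K_0X=\omega(s)+\mathbf e(s),\qquad\omega(s)\in[0,1]^N,$$

where $\mathbf e=\zeta^{-j}\mathbf u^j-\mathrm{diag}(\mu_i)X/M$. On $[0,s_*]$, inequality (9b) gives

$$\|\mathbf e(s)\|\le C(\gamma+1/M)\Big(1+\max_{[0,s]}(\|X\|+\|X'\|)\Big),$$

with $C$ independent of $M,\gamma,j,d$. Gronwall's inequality bounds $X$ and $X'$ uniformly on this interval. Therefore $\|\mathbf e\|\le C(\gamma+1/M)$ there.

The impulse response of the left side is $s\mathbf 1\mathbf 1^\top/N+G(s)$, where $G$ acts on $\mathbf 1^\perp$. The energy of the unforced equation does not increase, so $\|G(s)\|\le(\kappa_0\lambda_2)^{-1/2}$. For small $\gamma$ and large $M$, we obtain

$$X_i(s)\le\frac{s^2}2+s\sqrt{\frac N{\kappa_0\lambda_2}}+1,\qquad0\le s\le s_*.$$

By (15), no agent crosses the threshold in this interval. Thus $s_{j+1}\ge s_j+s_*$.

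Take $d=\lceil\sqrt M\,T/s_*\rceil+1$. The last coordinate of every agent is still zero at $t=T$, so its error is at least

$$\frac{\varepsilon\zeta^d}\mu\ge\frac{\varepsilon\zeta^2}\mu\exp\Big(-\frac{\sqrt M\log(1/\zeta)}{s_*}\,T\Big).$$

As $M\to\infty$, the number $\sqrt M\log(1/\zeta)/s_*$ tends to $\sqrt{\mu/2}/(1-\nu)<\rho'$. This completes Case II. ∎

**Corollary 5.** Under the scaling (5), let $\Gamma(M)\to\infty$ with $\Gamma(M)=o(\sqrt M)$. Consider all algorithms whose trajectories are $\Gamma(M)$-admissible with $\mathbf B=0$. The supremum of their dimension-free rates tends to $\rho^*$ as $M\to\infty$, and algorithm (4) attains this limit. No other fixed choice of $\mathbf B$ gives a larger upper limit.

**Proof.** Theorem 4 bounds the upper limit by $\rho^*$ for every $\mathbf B$. For attainment, use Theorem 2(a) with $\delta=M^{-1/2}$ and zero initial state. Then $W_i/M\to m_i$, so $\vartheta_\delta\to\vartheta$ and $\rho\to\rho^*$. By Lemma 1, the initial error is at most a constant times $R$.

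It remains to check admissibility. With $\mathbf K=\kappa\mathbf L$, eliminating $\mathbf z$ and $\mathbf v$ gives $\ddot{\mathbf x}=-\mathbf h-\mathbf K\mathbf x+\mathbf u$, where

$$\mathbf u=-\Big(\eta+\frac\mu\eta+\boldsymbol\Sigma\mathbf K\Big)\dot{\mathbf x}+\big(\mathrm{diag}(\mu_i-\mu)-\eta\boldsymbol\Sigma\mathbf K\big)\mathbf x-\eta\int_0^t\mathbf K\mathbf x\,dt'.$$

The quantities $\eta$, $1/\eta$ and $\boldsymbol\Sigma\mathbf K$ remain bounded as $M\to\infty$. Hence $\mathbf u$ has the form (7) with state $(\mathbf x,\dot{\mathbf x},\int_0^t\mathbf K\mathbf x\,dt')$ and a bandwidth independent of $M$. ∎

In this limit and this class, the centralized rate $\sqrt{\mu/2}$ is attainable if and only if $\vartheta\ge1$.

## 5. COMPARISON AND EXAMPLE

The algorithm of Fitri and Kim (2020) is

$$\dot{\mathbf x}=\eta(\mathbf z-\mathbf x),\qquad\dot{\mathbf z}=-\eta(\mathbf h+\kappa\mathbf L\mathbf z+\mathbf v),\qquad\dot{\mathbf v}=\eta\kappa\mathbf L\mathbf z.\tag{17}$$

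The rate estimate stated in their theorem stays positive as $\mu\to0$, whereas the proof below exhibits a mode with rate at most $2\eta\mu$. That estimate cannot hold as printed for small $\mu$, so we compare with the true rate of (17).

Let $\omega_{\max}$ be the supremum of the spectral radius of the closed-loop matrix over all quadratic costs satisfying Assumption 1. The ratio $\rho/\omega_{\max}$ does not depend on the unit of time.

**Proposition 6.** Let $\mu_i=\mu$ and $M_i=M$ for all $i$, and let $\chi=\lambda_N/\lambda_2$.

(a) For all $\eta,\kappa>0$ and any common positive scaling of the costs, an exponential rate $\rho$ that (17) guarantees for all costs and all initial states with $\sum_i\mathbf v_i(0)=0$ satisfies

$$\rho/\omega_{\max}\le5(\mu/M)^{2/3}\chi^{-1/3}.$$

(b) Tune (4) by Theorem 2(b) with $\kappa=M/\sqrt{\lambda_2\lambda_N}$. As $M\to\infty$ with $\mu$ and the graph fixed,

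$$\frac\rho{\omega_{\max}}\ge(1-o(1))\frac{\sqrt{\mu/M}}{1+\sqrt\chi}.$$

**Proof.** (a) The claim is invariant under scaling time and scaling $(\mu,M)$, so let $\eta=1$. For $f_i=mx^2/2$, the consensus modes are the roots of $s^2+s+m$. The other modes are the roots of

$$s^3+(1+a)s^2+(2a+m)s+a,\qquad a=\kappa\lambda_j,\quad j\ge2.$$

All of these modes appear in $\mathbf x$. Summing the reciprocals of the roots of the quadratic with $m=\mu$ gives a root of modulus at most $2\mu$. The same argument for the cubic with $m=M$ and $j=2$ gives a root of modulus at most $3\kappa\lambda_2/M$. Both numbers bound $\rho$.

The coefficients of $s^2$ and $s$ in the cubic with $m=M$ and $j=N$ give $\omega_{\max}\ge\kappa\lambda_N/3$ and $\omega_{\max}^2\ge M/3$. Therefore

$$\Big(\frac\rho{\omega_{\max}}\Big)^3\le\frac{(2\mu)^2(3\kappa\lambda_2/M)}{(M/3)(\kappa\lambda_N/3)}=\frac{108\mu^2}{M^2\chi}.$$

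(b) Here $\rho^2\to\mu/(1+\sqrt\chi)$. Let $\mathbf H$ be the block-diagonal Hessian. An eigenvalue $s\ne0$ satisfies

$$\big(s^2+(\eta+\rho)s+\mathbf H+\mathbf K+\sigma(s+\eta)\mathbf K+\eta\mathbf K/s\big)\mathbf x=0$$

for some $\mathbf x\ne0$. Since $\eta$ and $\sigma\mathbf K$ are bounded, $|s|\ge\sqrt M$ implies $|s|^2\le M+\kappa\lambda_N+O(|s|)$. Thus $\omega_{\max}\le\sqrt{M(1+\sqrt\chi)}+O(1)$, which proves the claim. ∎

As an example with unequal constants, consider ten agents on a star with unit weights. Let all $\mu_i=1$, let the nine leaves have $M_i=901$, and let the hub have any $M_1\ge901$. With $\delta=0.01$, the leaves have $W_i=1000$. The nonzero eigenvalues of $\mathrm{diag}(W_i)^{-1}\mathbf L$ are $10^{-3}$ and $10^{-3}+9/W_1$, so $\vartheta_\delta=\kappa/1000$.

Theorem 2(a) gives $\rho=\sqrt{0.198}\approx0.445$ at $\kappa=250$. At $\kappa=1000$ it gives $\rho=\sqrt{0.495}\approx0.704$, close to the centralized value $0.707$. These rates do not depend on $M_1$, while the gain condition of Fitri and Kim requires $\kappa>3.5M_1$.

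## 6. CONCLUSION

A constant-gain inertial algorithm was shown to converge exponentially on every connected undirected graph and for every coupling gain. For large smoothness constants, its rate tends to $\sqrt{\mu\min\{1/2,\vartheta/(1+\vartheta)\}}$. No flow of the form (6) with bandwidth $o(\sqrt M)$ has a better dimension-free rate in that limit. The converse does not cover a fixed dimension, a fixed moderate condition number, or Hessian-driven damping. The optimal rates in those settings, and on directed graphs, are left for future work.
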